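# Discretization of M-convex Functions —Impossibility Theorem and Matching Upper Bound—

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimizers of an M-convex function in $n$ real variables are within distance $n-1$ of the minimizers of its restriction to the integer lattice, but the restriction need not be M-convex. We ask whether some other M-convex function in integer variables can follow these minimizers, under all linear perturbations, with an error that depends only on $n$. For Lipschitz functions with bounded domain, this is possible if $n\le3$ and impossible for every $n\ge4$: on a domain of diameter $L$ the error can be $\Omega(\sqrt L/\log^{3/2}L)$. For fixed $n\ge4$ we determine the order of the worst-case error in two settings. If the function is $P$-Lipschitz and the linear term may be altered by $\delta$, it is $\Theta(P/\delta)$ as $P/\delta\to\infty$. For scaling the domain of an integer-valued M-convex function with $P$-Lipschitz convex closure, it is $\Theta(P)$ as $P\to\infty$, with no alteration of the linear term.

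## 1 Introduction

M-convexity is defined both for functions in integer variables [12] and for functions in real variables [14]. Continuous relaxation leads from the first class to the second, and Moriguchi, Shioura, and Tsuchimura [10] prove that it moves minimizers by less than $n-1$. This paper concerns the opposite direction. We show that from four variables on, no passage from the second class back to the first has a comparable guarantee.

**M-convex functions** Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $\chi_i$ be the $i$th unit vector. A function $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom}g$ is *M-convex* if, whenever $x,y\in\operatorname{dom}g$ and $x(i)>y(i)$, some $j$ with $x(j)<y(j)$ satisfies

$$g(x)+g(y)\ge g(x-\chi_i+\chi_j)+g(y+\chi_i-\chi_j).\tag{1.1}$$

A convex function $f$ on $\mathbf R^n$ is M-convex if the same holds with $\chi_i-\chi_j$ replaced by all its sufficiently small positive multiples. Let $L(f)$ be the $L_\infty$ diameter of $\operatorname{dom}f$, and let $P(f)$ be the Lipschitz constant of $f$ on $\operatorname{dom}f$ with respect to the $L_1$ norm. We write $\mathcal M_n$ for the class of closed proper M-convex functions on $\mathbf R^n$ for which both are finite.

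For a *price vector* $p\in\mathbf R^n$, let $D_f(p)$ be the set of minimizers of $f(x)-\langle p,x\rangle$, and define $D_g(p)\subseteq\mathbf Z^n$ in the same way. Up to sign, these are demand correspondences with the gross substitutes property, for divisible and indivisible goods respectively (see [2, 7, 12]).

**Discretization and scaling** We call an M-convex function $g$ on $\mathbf Z^n$ with bounded domain a *$(\delta,E)$-discretization* of $f\in\mathcal M_n$ if the following hold for every $p\in\mathbf R^n$.

(D1) For each $y\in D_g(p)$ there are $q$ and $x\in D_f(q)$ with $\|q-p\|_\infty\le\delta$ and $\|x-y\|_\infty\le E$.

(D2) For each $x\in D_f(p)$ there are $q$ and $y\in D_g(q)$ with $\|q-p\|_\infty\le\delta$ and $\|x-y\|_\infty\le E$.

The values and the domain of $g$ are otherwise unrestricted. For $\delta=0$ the definition says that one function $g$ satisfies a proximity theorem with $f$ at all prices.

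**Example 1.1** (Laminar convex functions). Let $f\in\mathcal M_n$ be the continuous relaxation of a laminar convex resource allocation problem [10, Example 1.2]. Its restriction to $\mathbf Z^n$ is M-convex, and it is a $(0,n-1)$-discretization by the proximity theorem of [10]. □

**Example 1.2** (Failure of restriction). Add the four segments from $\mathbf 0$ to $(\chi_i-\chi_j)/2$, where $i\in\{1,3\}$ and $j\in\{2,4\}$. The sum is a base polytope whose only integer points are $\mathbf 0$ and $(1,-1,1,-1)$. Hence the restriction of its indicator function violates (1.1). □

The same difficulty occurs in scaling. For an M-convex function $g$ on $\mathbf Z^n$ with bounded domain and convex closure $\bar g$, and for an integer $\alpha\ge2$, put

$$\bar g_\alpha(x)=\bar g(\alpha x)/\alpha .$$

Then $\bar g_\alpha\in\mathcal M_n$, but it is well known that its restriction to $\mathbf Z^n$ need not be M-convex [8, 13]. Example 1.2 can be repaired by enlarging the segments, at the cost of a constant error. The question is whether such a repair always exists.

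**Our results** It does exist in small dimension.

**Theorem 1.3** (At most three variables). *If $n\le3$, every $f\in\mathcal M_n$ has a $(0,3)$-discretization.*

Our main result is that the error is unbounded as soon as $n=4$.

**Theorem 1.4** (Impossibility theorem). *There is an absolute constant $c$ with the following property. For all integers $n\ge4$, $\alpha\ge2$, and $K\ge2$, there is an integer-valued M-convex function $g$ on $\mathbf Z^n$ with bounded domain such that $f=\bar g_\alpha$ satisfies*

$$P(f)\le cK,\qquad L(f)\le cK^2\log^3K,$$

*and has no $(1/10,K)$-discretization.*

The proof is given in Section 4. We construct a function for which single components of the minimizer are constant along many long lines in the price space. The corresponding components for a discretization are monotone integers in a short range, so they can rarely change. Where four such lines meet, the four components have a fixed sum. We arrange these equations so that they double an unavoidable rounding error repeatedly.

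The next theorem gives an upper bound of the same order.

**Theorem 1.5** (Upper bound).
(i) *For every $f\in\mathcal M_n$ and $\delta>0$ there is a $(\delta,E)$-discretization with $E=\mathrm O(n^3+n^4P(f)/\delta)$.*
(ii) *If $f=\bar g_\alpha$ for an integer-valued M-convex function $g$ with bounded domain, there is a $(0,E)$-discretization with $E=\mathrm O(n^3(1+P(f)))$.*

By the *worst-case error* for a class of functions and a tolerance $\delta$, we mean the infimum of those $E$ for which every member has a $(\delta,E)$-discretization.

**Corollary 1.6** (Tight bounds). *Fix $n\ge4$.*
(i) *For the functions $f\in\mathcal M_n$ with $P(f)\le P$ and tolerance $\delta>0$, the worst-case error is $\Theta(P/\delta)$ as $P/\delta\to\infty$.*
(ii) *Let $\alpha\ge2$. For the functions $\bar g_\alpha$ with $g$ integer-valued and $P(\bar g)\le P$, and tolerance $0$, it is $\Theta(P)$ as $P\to\infty$. The constants do not depend on $\alpha$.*

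**Corollary 1.7** (Dependence on the size of the domain). *Fix $n\ge4$ and let $L\to\infty$.*
(i) *For the functions $f\in\mathcal M_n$ with $L(f)\le L$ and tolerance $0$, the worst-case error is $\Omega(\sqrt L/\log^{3/2}L)$.*
(ii) *Let $\varepsilon(L)$ be the infimum of those $\varepsilon$ for which every $f\in\mathcal M_n$ with $L(f)\le L$ and $P(f)\le1$ has an $(\varepsilon,\varepsilon L)$-discretization. Then $\varepsilon(L)=\mathrm O(L^{-1/2})$ and $\varepsilon(L)=\Omega(L^{-1/2}\log^{-3/2}L)$.*

Part (ii) has an economic reading. Suppose that divisible goods are cut into units, and that demand is to be reproduced with relative accuracy $\varepsilon$ in prices and quantities while M-convexity is retained. In the worst case this takes $\varepsilon^{-2}$ units per good, up to logarithmic factors. If M-convexity need not be retained, $\mathrm O(\varepsilon^{-1})$ units suffice by [10].

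**Remark 1.8.** We do not prove an upper bound matching Corollary 1.7 (i), where the tolerance is zero and only $L$ is bounded. The logarithmic gap in Corollary 1.7 (ii) also remains open. No attempt is made to optimize the constant $c$, which is very large.

**Organization** Section 2 collects the known results that we use and reviews related work. Section 3 constructs discretizations and proves Theorems 1.3 and 1.5. Section 4 proves Theorem 1.4 and the corollaries.

## 2 Preliminaries

### 2.1 Definitions and notation

For $S\subseteq N$ we write $\chi_S=\sum_{i\in S}\chi_i$ and $x(S)=\sum_{i\in S}x(i)$, and we put $\mathbf 1=\chi_N$. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum. The sum $x(N)$ is constant on the domain of an M-convex function. The conjugate of $f$ is $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$. For closed proper convex $f$ we have $D_f(p)=\partial f^\bullet(p)$.

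We put $\Delta_ih(p)=h(p+\chi_i)-h(p)$. A finite function on a box in $\mathbf Z^n$ is submodular if and only if $\Delta_i\Delta_jh\le0$ on every unit square of the box with $i\ne j$. A function on $\mathbf Z^n$, or a closed proper convex function on $\mathbf R^n$, is *L-convex* if it is submodular and has a constant slope in the direction $\mathbf 1$.

### 2.2 Conjugacy, proximity, and monotonicity

Each $p\in\mathbf Z^n$ and each ordering $i_1,\dots,i_n$ of $N$ define a *standard simplex*, with vertices $p,\ p+\chi_{i_1},\ p+\chi_{i_1}+\chi_{i_2},\dots,p+\mathbf 1$. For a function $h$ on $\mathbf Z^n$, let $\bar h$ be its linear interpolation on these simplices. Where $h$ is finite on a simplex, the $i_k$th component of the gradient of $\bar h$ is

$$\Delta_{i_k}h(p+\chi_{i_1}+\dots+\chi_{i_{k-1}}).\tag{2.1}$$

**Theorem 2.1** ([12, Chapters 7 and 8], [14]).
(i) *Conjugation is a bijection between closed proper M-convex functions and closed proper L-convex functions on $\mathbf R^n$.*
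(ii) *If $h$ is L-convex on $\mathbf Z^n$, then $\bar h$ is its convex closure. If $h$ is also integer-valued, the nonempty subdifferentials of $\bar h$ are integral base polyhedra.*
(iii) *Conjugation over $\mathbf Z^n$ is an involutive bijection between integer-valued M-convex functions $g$ and integer-valued L-convex functions $h$. For such a pair, $g^\bullet=\bar h$ on $\mathbf R^n$, and hence $D_g(p)=\partial\bar h(p)\cap\mathbf Z^n$.*

We also use two standard facts [1, 12]. Restricting an M-convex function to an integer box that meets its domain preserves M-convexity. A nonempty intersection of an integral base polyhedron with an integer box is integral. In particular, every point of an integral base polyhedron is within $L_\infty$ distance $1$ of one of its integer points.

**Theorem 2.2** ([10, Theorems 2.11 and 4.1], [11]). *Let $f$ be a closed proper M-convex or L-convex function on $\mathbf R^n$ whose domain meets $\mathbf Z^n$. Every minimizer of $f$ over $\mathbf Z^n$ is within $L_\infty$ distance $n-1$ of some minimizer over $\mathbf R^n$, and conversely.*

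**Lemma 2.3** ([14, Proposition 3.12]). *Let $f$ be a closed proper M-convex function. If any one variable is eliminated by the equation $x(N)=\text{const}$, then $f$ becomes supermodular in the others.*

The following is a form of the gross substitutes property.

**Lemma 2.4.** *Let $g$ be M-convex on $\mathbf Z^n$, and let $p'=p+\lambda\chi_k$ with $\lambda>0$. If $D_g(p)=\{y\}$ and $D_g(p')=\{y'\}$, then $y'(i)\le y(i)$ for all $i\ne k$.*

*Proof.* Suppose that $y'(i)>y(i)$ with $i\ne k$, and take $j$ as in (1.1). Replace $y'$ by $y'-\chi_i+\chi_j$ at price $p'$, and $y$ by $y+\chi_i-\chi_j$ at price $p$. The sum of the two objective values changes by at most $-\lambda\chi_k(j)\le0$. This contradicts uniqueness. □

### 2.3 Review of scaling and rounding

**L-convex functions** Restriction to $\mathbf Z^n$ preserves L-convexity, and Moriguchi and Tsuchimura [11] prove the accompanying proximity theorem. Thus L-convex functions can be discretized with an error depending only on $n$.

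**Scaling of M-convex functions** Moriguchi, Murota, and Shioura [8] study subclasses that are closed under scaling. Shioura [16] and Tamura [17] give scaling algorithms for the general case that do not require the scaled function to be M-convex. The failure of closure under scaling is surveyed in [13], and its counterpart for integrally convex functions is studied in [9]. These negative results concern the particular function $g(\alpha x)$. We know of no earlier unbounded lower bound, in fixed dimension, that applies to every possible replacement for it.

**Rounding and conjugate scaling** Iwata [5] restores the submodularity of a rounded set function by adding a strictly submodular function, with an error depending only on $n$. A recent use of this device is in Harks [3, Section 6]. Iwata and Shigeno [6] scale an M-convex function by sampling its conjugate. Section 3.2 combines these two ideas. Theorem 1.4 shows that in fixed dimension the resulting loss is necessary.

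## 3 Construction of discretizations

### 3.1 At most three variables

We prove Theorem 1.3. After a translation by less than $1$ in each coordinate, $\operatorname{dom}f$ contains an integer point. By Theorem 2.2, applied to $f-\langle p,\cdot\rangle$, it suffices to show that the restriction of $f$ to $\mathbf Z^n$ is M-convex. We may take $n=3$, adding a variable fixed at zero if necessary.

Let $x\ne y$ be integer points of $\operatorname{dom}f$. Then $x-y$ has exactly one positive component or exactly one negative component. By symmetry it suffices to prove (1.1) when $i$ is the only positive component and $j$ is an arbitrary negative component.

Put $d=\chi_i-\chi_j$ and write $x=y+\lambda d+\mu(\chi_i-\chi_k)$, where $\lambda\ge1$ and $\mu\ge0$. Let $y'=x-\lambda d$. Lemma 2.3, with $x(i)$ eliminated, gives $f(y')+f(y+\lambda d)\le f(x)+f(y)$. Hence $f$ is finite on the segment from $y'$ to $x$. The same lemma and convexity give, respectively,

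$$f(y+d)+f(y')\le f(y)+f(y'+d),\qquad f(y'+d)+f(x-d)\le f(y')+f(x).$$

Their sum is (1.1). □

### 3.2 Rounding the conjugate function

**Lemma 3.1.** *Let $f\in\mathcal M_n$ and $h=f^\bullet$. There is an L-convex function $h':\mathbf Z^n\to\mathbf Z$ such that $|\Delta_ih'(p)-\Delta_ih(p)|\le E_0$ for all $p\in\mathbf Z^n$ and $i\in N$, where $E_0=\mathrm O(n^3(1+P(f)))$.*

*Proof.* We may assume $h(\mathbf 0)=0$. Since $f$ is closed and bounded on its domain, the domain is closed and is therefore a base polytope [10, Section 2.2]. Let $\rho(S)=\max\{x(S)\mid x\in\operatorname{dom}f\}$, let $\hat\rho$ be the Lovász extension of $\rho$, and put $b=h-\hat\rho$. Then $b(p+\mathbf 1)=b(p)$.

Let $G=\lfloor2P(f)\rfloor+1$. For $\emptyset\ne S\subsetneq N$ put

$$\Gamma_S=\{p\in\mathbf Z^n\mid p(i)-p(j)\ge G\ \ (i\in S,\ j\notin S)\}.$$

We write $p=(u,v)$, where $u$ and $v$ are the parts on $S$ and $N\setminus S$.

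**Claim:** On $\Gamma_S$ we have $b(u,v)=b_1(u)+b_2(v)$, where each of $b_1,b_2$ is invariant under adding a constant vector.

[Proof of Claim] Let $p\in\Gamma_S$ and $x\in D_f(p)$. If $x(S)<\rho(S)$, some direction $\chi_i-\chi_j$ with $i\in S$ and $j\notin S$ is feasible at $x$. Moving in this direction decreases $f-\langle p,\cdot\rangle$, since $G>2P(f)$. Hence $x(S)=\rho(S)$, which gives $h(p+\lambda\chi_S)=h(p)+\lambda\rho(S)$ for $\lambda\ge0$. The same equation holds for $\hat\rho$. Thus on $\Gamma_S$ the value $b(u,v)$ depends only on the classes of $u$ and $v$ modulo constant vectors.

On $\Gamma_S$ the function $\hat\rho$ is a function of $u$ plus a function of $v$. Suppose that $(u,v),(u',v),(u,v'),(u',v')\in\Gamma_S$. Submodularity of $h$ at $(u,v)$ and $(u'+\lambda\mathbf 1,v'-\lambda\mathbf 1)$, for large $\lambda$, gives

$$b(u,v)+b(u',v')\ge b(u',v)+b(u,v').$$

Exchanging $v$ and $v'$ gives equality, and the claim follows. [End of the proof of Claim]

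Let $p_{(1)}\ge\dots\ge p_{(n)}$ be the sorted components of $p$, and put $\rho_0=\lfloor\rho\rfloor$. Define

$$h_0(p)=\hat\rho_0(p)+\sum_{k=1}^{n-1}\big\lfloor b(p\wedge p_{(k)}\mathbf 1)-b(p\wedge p_{(k+1)}\mathbf 1)\big\rfloor .$$

This function is integer-valued on $\mathbf Z^n$, and $h_0(p+\mathbf 1)=h_0(p)+\rho_0(N)$. Without the floors the sum would equal $b(p)$. Moreover, $\Delta_i\hat\rho_0(p)=\rho_0(S\cup\{i\})-\rho_0(S)$ for $S=\{j\mid p(j)>p(i)\}$, and likewise for $\rho$. Therefore

$$|\Delta_ih_0-\Delta_ih|\le n,\qquad \Delta_i\Delta_jh_0\le2n\quad(i\ne j).$$

Put $G'=n(G+1)$ and suppose that $|p(i)-p(j)|>G'$. Some gap between consecutive sorted components then separates $i$ from $j$ and exceeds $G+1$. The unit square at $p$ in directions $i,j$ lies in the corresponding set $\Gamma_S$. By the claim, the terms with $k<|S|$ depend there only on $u$, and the terms with $k\ge|S|$ only on $v$. Also $\Delta_i\Delta_j\hat\rho_0(p)=0$. Hence $\Delta_i\Delta_jh_0(p)=0$.

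Now let

$$h'(p)=h_0(p)+2n\sum_{i<j}\ \sum_{s=-G'}^{G'}\max\{p(i)-p(j)-s,0\}.$$

The added function contributes $-2n$ to $\Delta_i\Delta_j$ when $|p(i)-p(j)|\le G'$, and $0$ otherwise. Thus $h'$ is L-convex, and we may take $E_0=n+2n(n-1)(2G'+1)$. □

### 3.3 Application to discretization and scaling

We prove Theorem 1.5. Take $h$ and $h'$ as in Lemma 3.1, and let $g'$ be the conjugate of $h'$ over $\mathbf Z^n$. It is M-convex, and its domain is bounded because $h'$ has bounded differences.

Let $\bar h$ interpolate the values of $h$ on $\mathbf Z^n$. Each of $\partial\bar h(p)$ and $\partial\bar h'(p)$ is the convex hull of the gradients on the standard simplices containing $p$. By (2.1), these two sets are at $L_\infty$ Hausdorff distance at most $E_0$. Consequently,

$$\partial\bar h(p)\ \text{ and }\ D_{g'}(p)\ \text{ are at Hausdorff distance at most }E_0+1.\tag{3.1}$$

In case (ii) we have $h=g^\bullet/\alpha$, so $h=\bar h$ by Theorem 2.1 (iii). Then (3.1) is the assertion.

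For (i), first let $x\in\partial\bar h(p)$. Then $p$ minimizes $\bar h-\langle\cdot,x\rangle$. So does $\lfloor p\rfloor$, which has positive weight in the interpolation at $p$. By Theorem 2.2, the function $h-\langle\cdot,x\rangle$ has a real minimizer $q$ with $\|q-p\|_\infty\le n$. This means $x\in D_f(q)$.

Conversely, let $x\in D_f(p)$. Theorem 2.2 gives an integer minimizer $q$ of $h-\langle\cdot,x\rangle$ with $\|q-p\|_\infty\le n$, and then $x\in\partial\bar h(q)$.

Together with (3.1), this shows that $g'$ is an $(n,E_0+1)$-discretization of $f$. Apply this conclusion to $(n/\delta)f$ and multiply the resulting function by $\delta/n$. □

## 4 Proofs

### 4.1 Proof of Theorem 1.4

Choose an integer $T$ with $128K\le2^T<256K$, and put

$$\gamma=\lfloor\alpha/2\rfloor/\alpha\in[1/3,1/2],\qquad R=2^9,\qquad B=R^4,\qquad M=B^5\,2^T .$$

All implied constants in this subsection are absolute. Until Section 4.1.5 there are four variables. We index them by $0,1,2,3$ modulo $4$, write components as subscripts, and put

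$$a_i(p)=p_{i+1}-p_i .$$

The four numbers $a_i(p)$ sum to zero and determine $p$ modulo $\mathbf 1$. The pair $a_{i-1}(p),a_i(p)$ does not depend on $p_{i+2}$.

#### 4.1.1 A complex that doubles errors

We use a variant of the mapping telescope, a familiar source of large torsion in small complexes (see, e.g., [15]).

For $0\le t<T$ and $k,l\in\{0,1\}$, take a tetrahedron $b_t^{kl}$ with vertices $t,t+1,t+2,t+3$. Name its triangles opposite to these four vertices, in order,

$$e_{t+1}^{k+l},\qquad c_t,\qquad d_t^{\,l},\qquad e_t^{2k}.$$

Identify vertices with the same number, edges with the same ends, and triangles with the same name. Call the resulting cell complex $X$, and orient each cell by the increasing order of its vertices. Then

$$\partial b_t^{kl}=e_{t+1}^{k+l}-c_t+d_t^{\,l}-e_t^{2k}.\tag{4.1}$$

The *index* of a cell is its smallest vertex. There are at most six cells of any given dimension and index.

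Let $Y$ be the barycentric subdivision of $X$. Its vertices are the cells of $X$, and the *color* of such a vertex is its dimension. Its simplices are the chains of cells, oriented by increasing color. We call its tetrahedra *flags*. Every simplex of $Y$ lies in a flag, and the indices within a flag differ by at most $3$. For a flag $Q$, let $Q_i$ be its triangle with colors $i-1,i,i+1$. Thus $\partial Q=\sum_i(-1)^iQ_i$. Functions on triangles are extended linearly to signed sums.

**Lemma 4.1.** *There are a function $\omega$ from the triangles of $Y$ to $\gamma\mathbf Z$, and signed sums $C_0,\dots,C_T$ of $12$ triangles each, with the following properties.*
(i) *$\omega(\partial Q)=0$ for every flag $Q$, and $\omega(C_0)=\gamma$.*
(ii) *$|\omega(\tau)|\le2^t$, where $t$ is the least index in $\tau$.*
(iii) *$C_{t+1}-2C_t$ is a signed sum of the boundaries of $96$ flags, each with least index $t$.*

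*Proof.* On the triangles of $X$ define

$$\varphi(e_t^k)=k\gamma2^{t-1},\qquad\varphi(d_t^{\,l})=-l\gamma2^t,\qquad\varphi(c_t)=0 .$$

These values lie in $\gamma\mathbf Z$, since $e_0^1$ does not occur. By (4.1), $\varphi$ vanishes on the boundary of each tetrahedron, and

$$\partial(b_t^{11}-b_t^{00}+b_t^{10}-b_t^{01})=(e_{t+1}^2-e_{t+1}^0)-2(e_t^2-e_t^0).\tag{4.2}$$

We transfer these data to $Y$ by two standard maps that commute with $\partial$ (for subdivision, see [4, Section 2.1]). The subdivision map $\operatorname{sd}$ sends a $d$-cell to the sum of its $(d+1)!$ maximal chains, each signed by the order in which its vertices are added. The last-vertex map $\pi$ sends a chain $\sigma_0\subset\dots\subset\sigma_d$ to the face of $\sigma_d$ with vertices $\max\sigma_0,\dots,\max\sigma_d$ if these are distinct, and to zero otherwise. We have $\pi\circ\operatorname{sd}=\mathrm{id}$, because only the increasing order of vertices survives.

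Put $\omega=\varphi\circ\pi$ and $C_t=\operatorname{sd}(e_t^2-e_t^0)$. Then (i) is immediate, and (iii) follows from (4.2). For (ii), the largest cell of $\tau$ has index $t$. If $\pi(\tau)\ne0$, it is a triangle of that cell and has index at most $t+1$. Hence $|\omega(\tau)|\le\gamma2^{t+1}\le2^t$. □

#### 4.1.2 Encoding by price differences

For an integer $t\ge0$ define

$$\ell(t)=\max\{j\ge0\mid (j+1)^2B^j\le2^t\}.$$

Each value of $\ell$ is taken at least $36$ and at most $38$ times. The *level* of a vertex of $Y$ with index $t$ is $\ell(t)$. The levels of adjacent vertices differ by at most one.

There are at most $6\cdot38<R/2$ vertices of each color $i\in\{0,1,2,3\}$ and level $j$. Give them distinct integers $\nu(v)$ with $0<\nu(v)<R/2$, and put

$$\operatorname{code}(v)=\nu(v)R^{4j+i}.$$

Let $vv'$ be an edge of $Y$ whose ends have colors $i$ and $i+1$, and let $j$ be the smaller of their levels. The *class* of this edge is

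$$\operatorname{code}(v')-\operatorname{code}(v)+B^{j+3}\mathbf Z .$$

Let $A_i\subseteq\mathbf Z$ be the union of the classes of all edges with colors $i,i+1$.

**Lemma 4.2.** *Each element of $A_i$ lies in the class of exactly one edge with colors $i,i+1$. If $a_i\in A_i$ for all $i$ and $\sum_ia_i=0$, then the four corresponding edges lie in one flag.*

*Proof.* Expand integers in base $R$ with digits in $[-R/2,R/2)$. For a member of the class of $vv'$, the two lowest nonzero digits are $-\nu(v)$ and $\nu(v')$, in some order. Their positions give the colors and levels. This proves the first assertion.

For the second, write the edge of $a_i$ as $v_iv'_{i+1}$, and let $j$ be the least level among the eight ends. Then

$$\sum_i\big(\operatorname{code}(v'_i)-\operatorname{code}(v_i)\big)\equiv0\pmod{B^{j+3}}.$$

Different colors use different digit positions, so each power of $R$ has a coefficient of absolute value less than $R/2$. Hence $v_i=v'_i$ whenever either of them has level at most $j+2$.

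An edge with an end of level $j$ has both ends of level at most $j+1$. It therefore shares these ends with its two neighboring edges. The other ends of those two edges have level at most $j+2$, so they are the ends of the fourth edge. Thus $v_i=v'_i$ for all $i$, and $v_0\subset v_1\subset v_2\subset v_3$ is a flag. □

Call $z\in\mathbf Z^4$ *$i$-tight* if $a_{i-1}(z)\in A_{i-1}$ and $a_i(z)\in A_i$. For such $z$, put $F_i(z)=(-1)^i\omega(\tau)$ if the two corresponding edges lie in a triangle $\tau$ of $Y$, and $F_i(z)=0$ otherwise. Neither $i$-tightness nor $F_i$ depends on $z_{i+2}$. Lemmas 4.1 (i) and 4.2 give

$$\sum_iF_i(z)=0\quad\text{if $z$ is $i$-tight for all four $i$}.\tag{4.3}$$

Put $w_j=(j+2)^2B^{j+1}$. Taking $j$ to be the least level in $\tau$, we obtain from Lemma 4.1 (ii) that

$$F_i(z)\ne0\ \Longrightarrow\ |F_i(z)|\le w_j\ \text{ and }\ a_{i-1}(z),a_i(z)\in B^j\mathbf Z\ \text{ for some }j\le\ell(T).\tag{4.4}$$

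#### 4.1.3 A key lemma

Let $V=\{0,\dots,M-1\}^4$. In the application, the vector $r$ below is the error of a discretization.

**Lemma 4.3.** *Let $r:V\to\mathbf R^4$ satisfy $\sum_ir_i(z)=0$ for all $z$. Suppose that for each $i$, on the $i$-tight points of $V$, the function $r_i+F_i$ is integer-valued and $r_i$ is nonincreasing in $z_{i+2}$. Then $\max_{z\in V}\|r(z)\|_\infty\ge2^T/39$.*

*Proof.* Let $E$ be this maximum. We place a random copy of $Y$ in $V$. Choose $\zeta\in V$ uniformly, and give a vertex $v$ of color $i$ and level $j$ the position

$$B^{j+3}\lfloor\zeta_i/B^{j+3}\rfloor+\operatorname{code}(v).$$

Since $\operatorname{code}(v)<B^{j+1}$, this position lies in the same aligned block of length $B^{j+3}$ as $\zeta_i$. That length divides $M$. Thus the positions of the vertices of a flag $Q$ form a point $z_Q\in V$. By the definition of the classes, $z_Q$ is $i$-tight and $F_i(z_Q)=(-1)^i\omega(Q_i)$ for every $i$.

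For each triangle $\tau$, fix a flag $Q(\tau)$ containing it, independently of $\zeta$. If $\tau$ has colors $i-1,i,i+1$, put

$$\eta(\tau)=(-1)^ir_i(z_{Q(\tau)}).$$

Then $|\eta|\le E$, and $\eta+\omega$ is integer-valued. Since $\omega(C_0)=\gamma$, we have

$$|\eta(C_0)|\ge1/3,\qquad|\eta(C_T)|\le12E.\tag{4.5}$$

Let $Q$ be a flag with least index $t$, and put $j=\ell(t)$. As the components of $r(z_Q)$ sum to zero,

$$\eta(\partial Q)=\sum_i\big(r_i(z_{Q(Q_i)})-r_i(z_Q)\big).\tag{4.6}$$

Consider the $i$th term, and condition on the three components of $\zeta$ other than $\zeta_{i+2}$. The two points in this term then lie on a fixed line of $i$-tight points in direction $\chi_{i+2}$. All cells of the two flags have index at most $t+6$, and hence level at most $j+1$. So the two points lie in the same aligned block of length $B^{j+4}$ on that line, namely the block determined by $\zeta_{i+2}$.

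This block is uniformly distributed among $M/B^{j+4}$ blocks. By monotonicity, the oscillations of $r_i$ on the blocks sum to at most $2E$. The expected absolute value of the term is therefore at most $2EB^{j+4}/M$. By (4.6), Lemma 4.1 (iii), and the definition of $\ell$,

$$\mathbb E\,|\eta(C_{t+1})-2\eta(C_t)|\le\frac{768\,EB^{j+4}}M\le\frac{768\,E\,2^{t-T}}{B\,(\ell(t)+1)^2}.$$

Finally, we have the identity

$$\eta(C_0)=2^{-T}\eta(C_T)-\sum_{t=0}^{T-1}2^{-t-1}\big(\eta(C_{t+1})-2\eta(C_t)\big),$$

and $\sum_t(\ell(t)+1)^{-2}\le38\cdot2$. Taking expected absolute values and using (4.5), we obtain

$$\frac13\le\Big(12+\frac{384\cdot76}B\Big)2^{-T}E\le13\cdot2^{-T}E .\qquad\square$$

#### 4.1.4 Realization by an L-convex function

We now make the numbers $F_i$ appear in the gradient of an L-convex function. Let

$$\Omega=\{p\in\mathbf Z^4\mid |p_i-p_j|\le7M\text{ for all }i,j\}.$$

**Lemma 4.4.** *There is an L-convex function $h$ with domain $\Omega$, values in $\frac1\alpha\mathbf Z$, and $h(p+\mathbf 1)=h(p)$, with the following properties. For $z\in V$, let $x(z)$ be the gradient of $\bar h$ on the open simplex*

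$$\Sigma_z=\{7z+\theta\mid1>\theta_0>\theta_1>\theta_2>\theta_3>0\}.$$

(i) *$\|x(z)\|_\infty=\mathrm O(M^2T^3)$.*
(ii) *On the $i$-tight points of $V$, the function $x_i-F_i$ is integer-valued and $x_i$ does not depend on $z_{i+2}$.*

*Proof.* We take $h=u+S+\Phi$ on $\Omega$, where all three functions are defined on $\mathbf Z^4$ and are invariant under adding $\mathbf 1$. The function $u$ has the required differences. The function $S$ repairs submodularity for the pairs $\{i,i+2\}$, and $\Phi$ repairs it for the pairs $\{i,i+1\}$.

**Step 1: the function $u$.** For each $z\in\mathbf Z^4$, taken modulo $\mathbf 1$, choose $\xi(z)\in(\gamma\mathbf Z)^4$ as follows. Put $\xi_i(z)=F_i(z)$ if $z$ is $i$-tight. If there are other indices, use one of them to make the sum zero and put zero in the rest. If there are none, the sum is zero by (4.3).

Put $\hat A_i=7A_i+\{-1,0,1\}$ and

$$U_i=\{p\in\mathbf Z^4\mid a_{i-1}(p)\in\hat A_{i-1},\ a_i(p)\in\hat A_i\}.$$

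For $p\in U_i$, define $z(p)$ modulo $\mathbf 1$ by letting $a_m(z(p))$ be the integer nearest to $a_m(p)/7$ for $m=i-1,i,i+1$.

This does not depend on $i$. Indeed, if $p$ lies in two of the sets $U_i$, then three of the numbers $a_m(p)$ are within $1$ of multiples of $7$. The fourth is within $3$ of the negative of the sum of these multiples. Hence the four nearest integers sum to zero, and both definitions give those four integers.

Define

$$u(p)=\langle\xi(z(p)),\,p-7z(p)\rangle\quad\text{on }\textstyle\bigcup_iU_i,\qquad u(p)=0\quad\text{elsewhere}.$$

For $p\in U_i$, the numbers $|a_m(p)-7a_m(z(p))|$ are at most $1,1,3,5$ for $m=i-1,i,i+1,i+2$. If $p-7z(p)$ is normalized to have $i$th component zero, its $L_1$ norm is thus at most $6$. Therefore

$$|u(p)|\le18\max\{|F_m(z(p))|\mid z(p)\text{ is $m$-tight}\}.\tag{4.7}$$

If $p$ and $p+\chi_i$ both lie in $U_i$, then $z(p+\chi_i)=z(p)$, and so

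$$\Delta_iu(p)=F_i(z(p)).\tag{4.8}$$

Neither the hypothesis nor the right side of (4.8) depends on $p_{i+2}$.

**Step 2: the pairs $\{i,i+2\}$.** For $s\in\mathbf Z$, let $w(s)$ be the sum of $w_j$ over those $j\le\ell(T)$ for which $s$ is within $12$ of $7B^j\mathbf Z$. Put

$$M'=35M+1,\qquad\Psi(s,s')=w(s)+w(s')+w(s+s'),\qquad W=\sum_{|s|\le2M'}w(s).$$

Since $B^j\le M$ for these $j$, we have $W=\mathrm O\big(\sum_jw_jM/B^j\big)=\mathrm O(MT^3)$. For $|s|\le M'$,

$$\sum_{|s'|\le M'}\Psi(s,s')\le(2M'+1)w(s)+2W.\tag{4.9}$$

Call $s$ *$m$-good* if $s,s+1\in\hat A_m$. Let $J_m$ be the set of integers in $[-M',M']$ that are not $m$-good. Let $H_s(a)$ be $1$ for $a>s$ and $0$ otherwise. Define

$$S(p)=-72\sum_{0\le m<m'\le3}(-1)^{m'-m}\sum_{s\in J_m}\sum_{s'\in J_{m'}}\Psi(s,s')\,H_s(a_m(p))\,H_{s'}(a_{m'}(p)).$$

Fix $p$ with $|a_m(p)|\le35M$ for all $m$. We show that

$$\Delta_i\Delta_{i+2}(u+S)(p)\le0.\tag{4.10}$$

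On this unit square each $a_m$ takes two consecutive values $s_m,s_m+1$. Raising $p_i$ raises $a_{i-1}$ and lowers $a_i$. Raising $p_{i+2}$ raises $a_{i+1}$ and lowers $a_{i+2}$. For $m\in\{i-1,i\}$ and $m'\in\{i+1,i+2\}$, the mixed difference of $H_s(a_m)H_{s'}(a_{m'})$ is thus $(-1)^{m'-m}$ if $(s,s')=(s_m,s_{m'})$, and zero otherwise. The remaining two pairs of indices contribute zero. Hence

$$\Delta_i\Delta_{i+2}S(p)=-72\sum\Psi(s_m,s_{m'}),\tag{4.11}$$

where the sum is over $m\in\{i-1,i\}$ and $m'\in\{i+1,i+2\}$ with $s_m\in J_m$ and $s_{m'}\in J_{m'}$.

If this sum has no terms, the square lies in $U_i$ or in $U_{i+2}$. Then $\Delta_i\Delta_{i+2}u(p)=0$ by (4.8).

Otherwise, take a pair $m,m'$ in the sum. Let $p'$ be a corner of the square with $u(p')\ne0$, and put $z=z(p')$. By (4.4) and (4.7), there is $j\le\ell(T)$ such that $|u(p')|\le18w_j$ and two of the four differences of $z$ lie in $B^j\mathbf Z$. The four differences sum to zero, so one of

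$$a_m(z),\qquad a_{m'}(z),\qquad a_m(z)+a_{m'}(z)$$

lies in $B^j\mathbf Z$. Also $|s_m-7a_m(z)|\le6$, and likewise for $m'$. Hence $\Psi(s_m,s_{m'})\ge w_j$. Summing over the four corners gives $|\Delta_i\Delta_{i+2}u(p)|\le72\Psi(s_m,s_{m'})$. With (4.11), this proves (4.10).

**Step 3: the pairs $\{i,i+1\}$.** Take $p$ as in Step 2 and put $a=a_i(p)$. On the unit square in directions $i,i+1$, a factor $H_s(a_m)$ is constant unless $s\in\{a_m(p)-1,a_m(p)\}$. A function of a single $a_m$ has mixed difference zero there unless $m=i$.

Thus, apart from $\mathrm O(1)$ terms, only the terms of $S$ with a factor $H_{a-1}(a_i)$ or $H_a(a_i)$ contribute to $\Delta_i\Delta_{i+1}S(p)$. All weights $\Psi$ in $S$ are at most $3W$, and $|u|\le18w(0)\le18W$. By (4.9), there is an absolute integer constant $c_1$ such that

$$\Delta_i\Delta_{i+1}(u+S)(p)\le\kappa(a),\qquad\text{where }\ \kappa(s)=c_1\big(M'w(s-1)+M'w(s)+W\big).$$

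Define

$$\Phi(p)=\sum_{m=0}^3\sum_{|s|\le M'}\kappa(s)\max\{a_m(p)-s,0\}.$$

Then $\Delta_i\Delta_{i+1}\Phi(p)=-\kappa(a)$ and $\Delta_i\Delta_{i+2}\Phi(p)=0$. So all mixed differences of $u+S+\Phi$ are nonpositive wherever $|a_m(p)|\le35M$ for all $m$.

**Step 4: verification.** The set $\Omega$ is a sublattice invariant under adding $\pm\mathbf 1$. If $p,q\in\Omega$ are incomparable, then $\|p-q\|_\infty\le14M$. Hence $|a_m|\le35M$ throughout the box $[p\wedge q,p\vee q]$, and the submodular inequality holds for $p,q$. Thus $h$ is L-convex. Its values lie in $\frac1\alpha\mathbf Z$ because $S$ and $\Phi$ are integer-valued.

By (4.9), we have $|S|=\mathrm O(MW)$. We also have $\sum_{|s|\le M'}\kappa(s)=\mathrm O(MW)$ and $|u|\le18W$. All first differences of $h$ are therefore $\mathrm O(M^2T^3)$, which proves (i).

For (ii), let $z$ be $i$-tight. By (2.1), $x_i(z)=\Delta_ih(p)$ for $p=7z+\sum_{0\le m<i}\chi_m$. Both $p$ and $p+\chi_i$ lie in $U_i$, and $z(p)=z$. Thus $\Delta_iu(p)=F_i(z)$. The step from $p$ to $p+\chi_i$ crosses only good thresholds, so $\Delta_iS(p)=0$. Finally, $\Delta_i\Phi(p)$ is an integer determined by $a_{i-1}(z)$ and $a_i(z)$. □

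#### 4.1.5 Completion of the proof

Take $h$ from Lemma 4.4, and let $\Lambda=\mathrm O(M^2T^3)$ be an integer bounding all $\|x(z)\|_\infty$. Define

$$f(x)=\max_{p\in\Omega}\{\langle p,x\rangle-h(p)\}\qquad\text{if }\textstyle\sum_ix_i=0\text{ and }\|x\|_\infty\le\Lambda,$$

and $f(x)=+\infty$ otherwise. Then $P(f)\le7M=\mathrm O(K)$ and $L(f)\le2\Lambda=\mathrm O(K^2\log^3K)$.

The function $\alpha f(\cdot/\alpha)$ is the conjugate of the integer-valued L-convex function $\alpha h$, restricted to an integer box. By Theorem 2.1 (iii), its restriction $g$ to $\mathbf Z^4$ is integer-valued and M-convex. By Theorem 2.1 (ii), its domains of linearity are integral base polyhedra intersected with that box, and so are integral. It is therefore the convex closure of $g$, that is, $f=\bar g_\alpha$. By conjugacy and the choice of $\Lambda$,

$$D_f(q)=\{x(z)\}\qquad(q\in\Sigma_z,\ z\in V).\tag{4.12}$$

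If $n>4$, add variables $x_4,\dots,x_{n-1}$ fixed at zero.

Suppose that $g'$ is a $(1/10,K)$-discretization of $f$. Choose $\theta\in\mathbf R^n$ within $1/100$ of $(\frac78,\frac58,\frac38,\frac18,0,\dots,0)$ such that, for every $z\in V$, the set $D_{g'}((7z,\mathbf 0)+\theta)$ is a single point $y(z)$. This only requires avoiding finitely many hyperplanes. Every price within $1/10$ of $(7z,\mathbf 0)+\theta$ has its first four components in $\Sigma_z$. By (D1) and (4.12),

$$|y_i(z)-x_i(z)|\le K\qquad(i=0,1,2,3).$$

Put $r_i=y_i-x_i$ for $i=1,2,3$, and $r_0=-r_1-r_2-r_3$. Then $\|r\|_\infty\le3K$. Let $\beta\in\mathbf Z$ be the constant component sum on $\operatorname{dom}g'$. Since the components of $x(z)$ sum to zero,

$$r_0=\Big(y_0+\sum_{m=4}^{n-1}y_m-\beta\Big)-x_0 .$$

By Lemmas 2.4 and 4.4 (ii), the function $r$ satisfies the hypotheses of Lemma 4.3. Hence

$$3K\ge2^T/39\ge128K/39>3K,$$

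a contradiction. □

**Remark 4.5.** The last argument uses only that $y(z)$ is integral, has a constant component sum, and has each component nonincreasing in the other prices. The lower bound therefore applies to every integer demand function with these properties, whether or not it comes from minimizing a function.

### 4.2 Proofs of Corollaries 1.6 and 1.7

Multiplying both $f$ and its discretization by $\lambda>0$ multiplies $P(f)$ and $\delta$ by $\lambda$, and leaves $L(f)$ and $E$ unchanged.

The upper bounds in Corollary 1.6 are given by Theorem 1.5. For the lower bound in (i), apply Theorem 1.4 with $K=\lfloor P/(10c\delta)\rfloor$ and multiply $f$ by $10\delta$. For (ii), take $K=\lfloor P/c\rfloor$ and note that $P(\bar g_\alpha)=P(\bar g)$.

For Corollary 1.7, let $K$ be the largest integer with $cK^2\log^3K\le L$. Then $K=\Theta(\sqrt L/\log^{3/2}L)$, and the function $f$ of Theorem 1.4 proves (i). The function $f/(cK)$ has Lipschitz constant at most $1$ and has no $(1/(10cK),K)$-discretization. Hence

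$$\varepsilon(L)\ge\min\{1/(10cK),\,K/L\}=\Omega(L^{-1/2}\log^{-3/2}L).$$

The upper bound in (ii) follows from Theorem 1.5 (i) with $\delta=L^{-1/2}$. □
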